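# Connectedness of the solution sets of vector variational inequalities is decided on segments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the weak Pareto solution set of a continuous vector variational inequality is connected over every compact convex subset of the constraint set if and only if it is connected over every segment. The latter condition is weak pseudomonotonicity. Under it, a compact constraint set can be shrunk into any neighbourhood of the solution set by a smooth isotopy that fixes the solutions and moves points only in Pareto improving directions. Hence a nonempty bounded solution set is a nested intersection of topological balls, and a disconnected one has only unbounded components. The proof uses no scalarization, and it applies to the maximal elements of convex preferences without transitivity. We also answer a question of Hieu on symmetric monotone problems.

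**Keywords.** Vector variational inequality; pseudomonotonicity; nontransitive preference; connectedness; cellular set; unboundedness

## 1. Introduction

Vector variational inequalities (VVIs), which go back to Giannessi [5], are first-order models of problems with several criteria. A basic question about them is when the solutions form a single piece.

Yen and Lee [18] proved that the weak Pareto solution set of a monotone VVI on a compact convex set is connected. For unbounded constraint sets there is a dichotomy: either the solution set is connected, or all its components are unbounded. This is due to Yen and Yao [19] for monotone affine problems and to Hieu [6] for all monotone problems. Zhong, Wang and Fan [21] obtained connectedness results when every weighted sum of the operators is pseudomonotone.

Quasiconvex vector optimization has a parallel history. Warburton [17] proved connectedness on compact sets, and Benoist [1] proved contractibility results under stronger convexity assumptions. The dichotomy was obtained in [9] and [8] under additional hypotheses, such as finiteness of the number of components.

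The standard route to such results is scalarization. One writes the solution set as a union of convex solution sets of scalar problems and lets the weights vary. For VVIs this route fails soon after monotonicity is dropped, because a sum of pseudomonotone operators need not be pseudomonotone. It also does not reveal which property of the data is responsible for connectedness.

We identify that property and show that it is one-dimensional. *If the weak Pareto solution set is connected over every segment in the constraint set, then it is connected over every compact convex subset, and the dichotomy holds over every closed convex subset* (Theorem 4.3). The condition on segments is equivalent to weak pseudomonotonicity, a usual hypothesis in the existence theory [20]. It can hold when none of the individual operators is pseudomonotone. To our knowledge, even connectedness on a compact set was not known under this hypothesis.

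We prove much more than connectedness. Theorem 4.1 constructs a smooth Pareto improving motion that carries a compact constraint set into any prescribed neighbourhood of the solution set. It follows that a nonempty bounded solution set is cellular, and that it is contractible when the data are semialgebraic. The argument works for convex preference relations with open graph, the setting of Sonnenschein's existence theorem [16]. It therefore covers quasiconvex vector optimization, with no additional hypothesis, and Pareto optima of the nontransitive agents studied by Shafer [14].

Improving processes are classical when there are utility functions, which serve as Lyapunov functions (see Smale [15]). In our setting improving curves may be closed, as they are for a rotation field in the plane. The main point is that a suitable choice among the improving directions destroys all recurrence. Two familiar devices are used along the way: an exponential weight, as in the convexification of Carleman weights [10], and the robustness of Lyapunov inequalities for convex-valued differential inclusions (compare [3]). We prove what is needed of both.

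Finally, Hieu asked whether the solution sets of a symmetric monotone VVI are always connected [6, Question 5.2]. He recently proved connectedness of the weak Pareto set for convex polynomial data and recorded the general convex case as open [7]. Proposition 5.1 gives a negative answer: every closed epigraph over a bounded domain occurs, with smooth data.

Section 2 translates the problem into the language of preferences. Section 3 develops the technical tools. The main theorems are proved in Section 4. Section 5 contains examples and two questions.

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\mathbb B$ for the closed unit ball. Let $K\subset\mathbb R^n$ be nonempty, closed and convex, and let $F_1,\dots,F_m:K\to\mathbb R^n$ be continuous. Put $C=\mathbb R^m_+$ and
$$F(x)(v)=(\langle F_1(x),v\rangle,\dots,\langle F_m(x),v\rangle).$$
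The *weak Pareto solution set* over a convex set $L\subset K$ is
$$\operatorname{Sol}^w(F,L)=\{x\in L:\ F(x)(x-y)\notin\operatorname{int}C\ \text{ for all } y\in L\}.$$
Replacing $\operatorname{int}C$ by $C\setminus\{0\}$ gives the *Pareto solution set* $\operatorname{Sol}(F,L)$.

Let $\Delta$ be the unit simplex of $\mathbb R^m$, and put $F_\xi=\sum_l\xi_lF_l$ for $\xi\in\Delta$. The scalarization formula of [11], which we use only in Section 5, reads
$$\bigcup_{\xi\in\operatorname{ri}\Delta}\operatorname{Sol}(F_\xi,K)\subset\operatorname{Sol}(F,K)\subset\operatorname{Sol}^w(F,K)=\bigcup_{\xi\in\Delta}\operatorname{Sol}(F_\xi,K).\tag{2.1}$$
The set on the left is the *proper Pareto solution set*.

**Definition 2.1** (cf. [20]). The map $F$ is *weakly pseudomonotone* if, for all $y,z\in K$,
$$F(y)(z-y)\in\operatorname{int}C\quad\Longrightarrow\quad F(z)(z-y)\in\operatorname{int}C.\tag{2.2}$$

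For $m=1$ this is ordinary pseudomonotonicity. Condition (2.2) holds if every $F_l$ is pseudomonotone, and in particular if every $F_l$ is monotone.

**Definition 2.2.** A *convex preference* on $K$ is a multifunction $P:K\rightrightarrows K$ whose graph is open in $K\times K$, such that $P(x)$ is convex and $x\notin P(x)$ for every $x$. The set of its *maximal elements* in $L\subset K$ is
$$\operatorname{Max}(P,L)=\{x\in L:\ P(x)\cap L=\emptyset\}.$$
We say that $P$ satisfies the *ray condition* if
$$y\in P(x),\quad z\in K,\quad x\in[y,z]\quad\Longrightarrow\quad P(z)\cap[y,z]\ne\emptyset.\tag{R}$$

One thinks of $P(x)$ as the possibly empty set of points strictly better than $x$. No transitivity is assumed. The set $\operatorname{Max}(P,L)$ is closed in $L$. If $L\subset K$ is closed and convex, then $x\mapsto P(x)\cap L$ is a convex preference on $L$, and it inherits (R).

**Lemma 2.1.** *A convex preference $P$ satisfies* (R) *if and only if $\operatorname{Max}(P,I)$ is connected for every compact segment $I\subset K$.*

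*Proof.* Assume (R). Let $a,b\in\operatorname{Max}(P,I)$ and $x\in[a,b]$. If there were $y\in P(x)\cap I$, then $x$ would belong to $[y,a]$ or to $[y,b]$, and (R) would contradict the maximality of $a$ or $b$. So $\operatorname{Max}(P,I)$ is convex.

Conversely, suppose that (R) fails at $x,y,z$. Order $I=[y,z]$ from $y$ to $z$. Then $z$ is maximal in $I$ and $x$ is not. Let $I^-$ (respectively, $I^+$) consist of the points $p\in[y,x]$ for which $P(p)\cap I$ contains a point before (respectively, after) $p$. These sets are open in $[y,x]$. They are disjoint, because $P(p)$ is convex and omits $p$. Since $x\in I^-$ and $y\notin I^-$, they cannot cover $[y,x]$. Hence $I$ has a maximal element before $x$, and $\operatorname{Max}(P,I)$ is disconnected. ∎

**Lemma 2.2.** *The formula $P_F(x)=\{y\in K: F(x)(x-y)\in\operatorname{int}C\}$ defines a convex preference with $\operatorname{Max}(P_F,L)=\operatorname{Sol}^w(F,L)$. It satisfies* (R) *if and only if $F$ is weakly pseudomonotone.*

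*Proof.* The first assertion is immediate. Assume (2.2), and let $y\in P_F(x)$ and $x\in[y,z]$. We may suppose $z\ne x$. Then $x-y$, $z-x$ and $z-y$ are positive multiples of each other, so (2.2) applied to $x,z$ gives $y\in P_F(z)$.

Now assume (R), and let $F(y)(z-y)\in\operatorname{int}C$. By continuity, $y\in P_F(x)$ for $x\in(y,z)$ close to $y$. Then $P_F(z)$ meets $[y,z]$, which means that $F(z)(z-y)\in\operatorname{int}C$. ∎

An *$n$-cell* is a subset of $\mathbb R^n$ homeomorphic to $\mathbb B$. A nonempty compact set $X\subset\mathbb R^n$ is *cellular* [2] if every neighbourhood of $X$ contains an $n$-cell having $X$ in its interior. Such a set is the intersection of a decreasing sequence of cells, so it is connected. If it is also a retract of one of its neighbourhoods, then it is a retract of a cell, so it is contractible.

We shall use the following standard consequence of the equality of components and quasi-components in compact Hausdorff spaces [4, Theorem 6.1.23].

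**(T)** If $\mathcal A$ is a bounded component of a closed set $X\subset\mathbb R^n$, then every neighbourhood of $\mathcal A$ contains a bounded open set $V\supset\mathcal A$ with $\partial V\cap X=\emptyset$.

## 3. Cone multifunctions

Throughout this section $n\ge1$, the set $K$ is compact with nonempty interior, and $P$ is a convex preference on $K$ satisfying (R). Put $X=\operatorname{Max}(P,K)$.

We first absorb the constraint into the preference. For $x\in\mathbb R^n$ let
$$Q(x)=\begin{cases}P(x)\cap\operatorname{int}K,&x\in K,\\ \operatorname{int}K,&x\notin K,\end{cases}\qquad \Gamma(x)=\{v:\ x-sv\in Q(x)\text{ for some }s>0\}.$$
Thus $-\Gamma(x)$ is a cone of improving directions at $x$.

**Proposition 3.1.** *The graph of $\Gamma$ is open in $\mathbb R^n\times\mathbb R^n$. Each $\Gamma(x)$ is a convex cone not containing $0$, and it is empty exactly when $x\in X$. Moreover,*
$$v\in\Gamma(x),\quad t\ge0\quad\Longrightarrow\quad v\in\Gamma(x+tv).\tag{3.1}$$

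*Proof.* The graph of $Q$ is obtained from $\mathbb R^n\times\operatorname{int}K$ by removing the closed set $(K\times K)\setminus\operatorname{gph}P$. It is therefore open, and so is $\operatorname{gph}\Gamma$. The cone $\Gamma(x)$ consists of the positive multiples of the convex set $x-Q(x)$, which omits $0$. A nonempty relatively open subset of $K$ meets $\operatorname{int}K$, so $Q(x)=\emptyset$ exactly when $x\in X$.

To prove (3.1), let $y=x-sv\in Q(x)$ with $s>0$, and let $z=x+tv$. If $z\notin K$, then $y\in Q(z)$. If $z\in K$, then $x\in[y,z]\subset K$ and $y\in P(x)$. By (R), the set $P(z)$ contains a point of $[y,z)\subset\operatorname{int}K$. In both cases $v\in\Gamma(z)$. ∎

The multifunction $\Gamma$ may be discontinuous. We replace it by a Lipschitz function, which measures the size of the smallest affine perturbation that moves a pair out of its graph:
$$\delta(x,v)=\min\big\{\|A\|+|a|:\ A\in\mathbb R^{n\times n},\ a\in\mathbb R^n,\ \ v+Av\notin\Gamma(x+Ax+a)\big\}.$$
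The minimum exists, because the admissible pairs $(A,a)$ form a closed set containing $(-I,0)$. Affine maps are the right perturbations here because they preserve both convexity and rays.

Fix $R>0$ such that the ball $B=R\,\mathbb B$ contains $K+\mathbb B$.

**Proposition 3.2.** *The function $\delta$ has the following properties.*

(a) *$0\le\delta\le1$, and $\delta(x,v)>0$ if and only if $v\in\Gamma(x)$.*

(b) *$\delta(x,\cdot)$ is quasiconcave, and $\delta(x,sv)=\delta(x,v)$ for $s>0$.*

(c) *$\delta(x+tv,v)\ge\delta(x,v)$ for $t\ge0$.*

(d) *$\delta$ is Lipschitz on $B\times\{v:|v|\ge1\}$.*

*Proof.* Assertion (a) is clear. For $r\ge0$, the inequality $\delta(x,v)>r$ means that
$$v+Av\in\Gamma(x+Ax+a)\quad\text{whenever }\|A\|+|a|\le r.\tag{3.2}$$
For fixed $x$, the vectors $v$ satisfying (3.2) form a convex cone. This gives (b). Replacing $x$ by $x+tv$ moves the point $x+Ax+a$ by $t(v+Av)$. So (3.2) is preserved, by (3.1), and (c) follows.

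For (d), let $x,x'\in B$ and $|v|,|v'|\ge1$, and let $(A,a)$ attain $\delta(x,v)$. Then $\|I+A\|\le2$. Put
$$A'=A+\frac{(I+A)(v-v')\,v'^{\,T}}{|v'|^2},\qquad a'=a+(I+A)(x-x')-(A'-A)x'.$$
Then $v'+A'v'=v+Av$ and $x'+A'x'+a'=x+Ax+a$. Hence
$$\delta(x',v')\le\|A'\|+|a'|\le\delta(x,v)+2|x-x'|+2(1+R)|v-v'|.$$
Interchanging the two pairs completes the proof. ∎

The next proposition is the key step. It provides a function that is linear fractional in the direction and increases at a definite rate along every relevant ray.

**Proposition 3.3.** *Let $0<\varepsilon\le1$. There exist $c\in(0,1)$, a smooth map $u:\mathbb R^n\to\mathbb R^n$, and a locally Lipschitz function $\kappa$ on $\mathbb R^n\times(\mathbb R^n\setminus\{0\})$ with $\kappa(x,sv)=\kappa(x,v)$ for $s>0$, such that the following hold whenever $x\in B$ and $\delta(x,v)\ge\varepsilon$.*

(a) *$c|v|\le\langle u(x),v\rangle\le|v|$.*

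(b) *$\kappa(x,v)=2e^{\lambda|x|^2/2}\,\dfrac{\langle x,v\rangle}{\langle u(x),v\rangle}$, where $\lambda\ge0$ is a constant.*

(c) *$\kappa(x+tv,v)\ge\kappa(x,v)+t|v|$ if $t\ge0$ and $x+tv\in B$.*

*Proof.* Put $c=\varepsilon/(2+2R)$. For each $p\in B$, separate $\Gamma(p)$ from $0$ to obtain a unit vector $e_p$ with $\langle e_p,\cdot\rangle\ge0$ on $\Gamma(p)$. If $\Gamma(p)$ is empty, any unit vector will do.

Suppose that $x\in B$, $|x-p|<\varepsilon/2$ and $\delta(x,v)\ge\varepsilon$. Set
$$A=-c\,e_pv^T/|v|,\qquad a=p-x-Ax.$$
Then $\|A\|+|a|\le c+|p-x|+cR<\varepsilon$. Hence $v-c|v|e_p\in\Gamma(p)$, and so $\langle e_p,v\rangle\ge c|v|$.

Cover $B$ by finitely many open balls of radius $\varepsilon/2$ with centres $p_i\in B$. Take smooth functions $\chi_i\ge0$ supported in these balls, with $\sum_i\chi_i=1$ on $B$. Then $u=\sum_i\chi_ie_{p_i}$ satisfies (a).

Let $\ell=\max_B\|Du\|$ and $\lambda=\ell^2/(2c^2)$, and define
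$$\kappa(x,v)=\frac{2e^{\lambda|x|^2/2}\,\langle x,v\rangle}{\max\{\langle u(x),v\rangle,\ c|v|\}}.$$
This function is locally Lipschitz for $v\neq0$ and is unchanged by positive scaling of $v$. Assertion (b) follows from (a).

In proving (c) we may assume $|v|=1$. For $0\le s\le t$ put
$$x_s=x+sv,\qquad\alpha(s)=\langle x_s,v\rangle,\qquad\beta(s)=\langle u(x_s),v\rangle.$$
Proposition 3.2(c) gives $\delta(x_s,v)\ge\varepsilon$, so (a) and (b) apply along the whole segment. Thus $c\le\beta\le1$, $|\beta'|\le\ell$, and
$$\frac d{ds}\kappa(x_s,v)=\frac{2e^{\lambda|x_s|^2/2}}{\beta}\Big(1+\lambda\alpha^2-\frac{\alpha\beta'}{\beta}\Big).$$
The first factor is at least $2$. The second is at least
$$1+\frac{\ell^2\alpha^2}{2c^2}-\frac{\ell|\alpha|}{c}=\frac12+\frac12\Big(1-\frac{\ell|\alpha|}c\Big)^2\ge\frac12 .$$
So the derivative is at least $1$, which proves (c). ∎

Our last tool passes from straight moves to integral curves.

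**Lemma 3.1.** *Let $D\subset\Omega\subset\mathbb R^k$ with $D$ nonempty and compact, and let $\psi:\Omega\to\mathbb R$ be Lipschitz. Let $N:D\rightrightarrows\mathbb R^k$ have compact graph and nonempty convex values. Assume that, for some $s_0>0$,*
$$z+s\nu\in\Omega\quad\text{and}\quad\psi(z+s\nu)\ge\psi(z)\qquad(z\in D,\ \nu\in N(z),\ 0\le s\le s_0).$$
*Then for every $\eta>0$ there is $\rho>0$ such that each $C^1$ curve $z:[a,b]\to D$ with*
$$\dot z(t)\in\operatorname{conv}N\big(D\cap(z(t)+\rho\mathbb B)\big)\quad\text{for all }t\tag{3.3}$$
*satisfies $\psi(z(b))\ge\psi(z(a))-\eta\,(b-a+1)$.*

*Proof.* Let $\Lambda>0$ be a Lipschitz constant of $\psi$, let $H\ge1$ bound the norms of all vectors in $N(D)$, and put $\theta=\min\{1,\eta/(3\Lambda)\}$. Since its graph is compact, $N$ is upper semicontinuous. So for each $p\in D$ there is $r_p>0$ with
$$N\big(D\cap(p+3r_p\mathbb B)\big)\subset N(p)+\theta\mathbb B.$$
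Choose $s_p\in(0,s_0]$ with $Hs_p\le\min\{r_p,\theta\}$. Select finitely many points $p$ such that the open balls with centres $p$ and radii $\theta s_p$ cover $D$. Let $\rho$ be the least of the corresponding numbers $r_p$.

A curve satisfying (3.3) has speed at most $H$. Given $t$, take a selected point $p$ with $|z(t)-p|<\theta s_p$. Suppose first that $t+s_p\le b$. On $[t,t+s_p]$ the curve stays within $2r_p$ of $p$, so its velocity lies in the compact convex set $N(p)+\theta\mathbb B$. The same is then true of its mean velocity. Therefore
$$|z(t+s_p)-(p+s_p\nu)|\le2\theta s_p\quad\text{for some }\nu\in N(p),$$
and consequently
$$\psi(z(t+s_p))\ge\psi(p)-2\Lambda\theta s_p\ge\psi(z(t))-3\Lambda\theta s_p\ge\psi(z(t))-\eta s_p.$$
If instead $t+s_p>b$, then $\psi(z(b))\ge\psi(z(t))-\Lambda Hs_p\ge\psi(z(t))-\eta$.

Start from $t=a$ and repeat the first kind of step. The step lengths are bounded away from zero, so the second case occurs after finitely many steps. Adding the estimates proves the lemma. ∎

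## 4. Connectedness and unboundedness

### 4.1. Compact constraint sets

**Theorem 4.1.** *Let $K\subset\mathbb R^n$ be nonempty, compact and convex. Let $P$ be a convex preference on $K$ such that $\operatorname{Max}(P,I)$ is connected for every compact segment $I\subset K$. Put $X=\operatorname{Max}(P,K)$, and let $U\supset X$ be open. Then there is a smooth family $(h_t)_{0\le t\le1}$ of diffeomorphisms of $\mathbb R^n$, with $h_0=\mathrm{id}$, having the following properties.*

(a) *All the maps $h_t$ are the identity on a neighbourhood of $X$.*

(b) *For $x\in K$, the curve $t\mapsto h_t(x)$ stays in $K$. At each time its velocity is either zero or a positive multiple of $y-h_t(x)$ for some $y\in P(h_t(x))$.*

(c) *$X\subset h_1(K)\subset U$.*

*In particular, $X$ is nonempty and cellular.*

*Proof.* By Lemma 2.1, condition (R) holds. If $K\subset U$, which includes the case where $K$ is a point, take $h_t=\mathrm{id}$. Otherwise it suffices to work in the affine hull of $K$ and to extend $h_t$ by the identity in the orthogonal directions. So we may use the assumptions and notation of Section 3.

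*Step 1: a time-dependent Lyapunov function.* By Propositions 3.1 and 3.2, the function $x\mapsto\max_{|v|=1}\delta(x,v)$ is continuous and positive on the compact set $K\setminus U$. Denote its minimum there by $3\varepsilon$. Take $c,u,\kappa$ from Proposition 3.3, and choose $T$ such that $|\kappa(x,v)|\le T-1$ for $x\in B$ and $|v|=1$. Define
$$\psi(x,\tau)=\max_{|v|=1}\ \min\{\delta(x,v),\ \kappa(x,v)-\tau\},\qquad(x,\tau)\in\Omega:=B\times\mathbb R.$$
As a maximum of uniformly Lipschitz functions, $\psi$ is Lipschitz. Since $\delta\le1$, the choice of $T$ gives
$$\psi(x,-T)\ge3\varepsilon\quad(x\in K\setminus U),\qquad\psi(x,T)<0\quad(x\in K).\tag{4.1}$$

*Step 2: the optimal directions.* Consider the compact set
$$D=\{(x,\tau)\in K\times[-T,T]:\ \psi(x,\tau)\ge\varepsilon\}.$$
For $(x,\tau)\in D$ let
$$M(x,\tau)=\{v:\ \langle u(x),v\rangle=1,\ \ \delta(x,v)\ge\psi(x,\tau),\ \ \kappa(x,v)-\tau\ge\psi(x,\tau)\}.$$
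A maximizer in the definition of $\psi(x,\tau)$ satisfies $\delta\ge\varepsilon$. By Proposition 3.3(a), a positive multiple of it belongs to $M(x,\tau)$, so this set is nonempty. Every $v\in M(x,\tau)$ lies in $\Gamma(x)$ and satisfies $1\le|v|\le1/c$. By continuity, the graph of $M$ is compact.

The set $M(x,\tau)$ is convex. Indeed, its first two defining conditions describe a convex set by Proposition 3.2(b). On that set $\kappa(x,\cdot)$ agrees with a linear function, by Proposition 3.3(b).

Let $v\in M(x,\tau)$ and $0\le s\le c$. Then $x+sv\in K+\mathbb B\subset B$. Since $|v|\ge1$, Propositions 3.2(c) and 3.3(c) yield
$$\delta(x+sv,v)\ge\delta(x,v),\qquad\kappa(x+sv,v)-(\tau+s)\ge\kappa(x,v)-\tau.$$
Therefore
$$\psi(x+sv,\tau+s)\ge\psi(x,\tau).$$
Thus Lemma 3.1 applies to $N(z)=M(z)\times\{1\}$. Let $\rho$ be the number it provides for $\eta=\varepsilon/(2T+1)$.

*Step 3: a smooth vector field.* For each $p\in D$ choose $v_p\in M(p)$. Since $\operatorname{gph}\Gamma$ is open, there is an open ball $O_p\subset\mathbb R^{n+1}$ centred at $p$, of radius less than $\rho$, such that $v_p\in\Gamma(x)$ for all $(x,\tau)\in O_p$. Choose finitely many smooth functions $\zeta_i\ge0$, with compact supports in such balls $O_{p_i}$, whose sum is $1$ on $D$. Put
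$$w(x,\tau)=\sum_i\zeta_i(x,\tau)\,v_{p_i}.$$
Since $\Gamma(x)$ is a convex cone,
$$w(x,\tau)\in\Gamma(x)\cup\{0\}\quad\text{for all }(x,\tau).\tag{4.2}$$
The support of $w$ is compact. Its projection to $\mathbb R^n$ misses $X$, because $\Gamma$ is empty on $X$. Hence the equation
$$\dot x(\tau)=w(x(\tau),\tau)\tag{4.3}$$
has a global smooth flow, which fixes a neighbourhood of $X$ pointwise. For every solution, the curve $(x(\tau),\tau)$ satisfies (3.3) as long as it lies in $D$.

*Step 4: solutions cannot enter $K$.* Let $\pi$ be the metric projection onto $K$. If $v\in\Gamma(x)$, then $x-sv\in K$ for some $s>0$, so
$$\langle x-\pi(x),\ x-sv-\pi(x)\rangle\le0.$$
It follows that $\langle x-\pi(x),v\rangle\ge0$. The gradient of $\frac12\operatorname{dist}(\cdot,K)^2$ at $x$ is $x-\pi(x)$. By (4.2), the distance to $K$ is therefore nondecreasing along every solution of (4.3). In particular, $x(T)\in K$ implies $x(\tau)\in K$ for all $\tau\le T$.

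*Step 5: if $x(T)\in K$, then $x(-T)\in U$.* Suppose not. By Step 4, the solution lies in $K$ on $[-T,T]$. By (4.1), the function $\psi(x(\tau),\tau)$ starts at a value at least $3\varepsilon$ and ends at a negative value. Let $b$ be the first time at which it equals $\varepsilon$. On $[-T,b]$ the curve $(x(\tau),\tau)$ lies in $D$, so Lemma 3.1 gives
$$\varepsilon\ge3\varepsilon-\eta(2T+1)=2\varepsilon,$$
a contradiction.

*Step 6: conclusion.* Let $h_t(x)$ be the value at time $T-2Tt$ of the solution of (4.3) that equals $x$ at time $T$. Property (a) follows from Step 3, property (b) from Step 4 and (4.2), and property (c) from (a) and Step 5.

If $X$ were empty, we could take $U=\emptyset$, contradicting (c). Finally, in the original space $\mathbb R^n$, the set $h_1(K+r\mathbb B)$ is an $n$-cell containing $X$ in its interior, and it lies in $U$ for small $r>0$. So $X$ is cellular. ∎

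### 4.2. Closed constraint sets

**Theorem 4.2.** *Let $K\subset\mathbb R^n$ be nonempty, closed and convex. Let $P$ be a convex preference on $K$ such that $\operatorname{Max}(P,I)$ is connected for every compact segment $I\subset K$. Put $X=\operatorname{Max}(P,K)$.*

(a) *For every nonempty compact set $E\subset X$ and every compact set $\Sigma\subset\mathbb R^n\setminus X$, there is an $n$-cell $Z$ with $E\subset\operatorname{int}Z$ and $Z\cap\Sigma=\emptyset$.*

(b) *If $X$ has a bounded component, then $X$ equals that component and is cellular. In particular, if $X$ is disconnected, all its components are unbounded.*

*Proof.* (a) The relatively open sets $\{x\in K:y\in P(x)\}$, for $y\in K$, cover the compact set $\Sigma\cap K$. Choose a finite subcover, corresponding to $y_1,\dots,y_k$, and put
$$L=\operatorname{conv}(E\cup\{y_1,\dots,y_k\}).$$
This is a compact convex subset of $K$. The set $\operatorname{Max}(P,L)$ contains $E$ and misses $\Sigma$. By Theorem 4.1 it is cellular, so it lies in the interior of a cell contained in $\mathbb R^n\setminus\Sigma$.

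(b) Let $\mathcal A$ be a bounded component of $X$, and let $W$ be a neighbourhood of $\mathcal A$. Take $V\subset W$ as in (T). For $x\in X$, apply (a) to $E=\mathcal A\cup\{x\}$ and $\Sigma=\partial V$. The resulting cell $Z$ is connected, meets $V$ and misses $\partial V$. Hence
$$\mathcal A\cup\{x\}\subset\operatorname{int}Z\subset Z\subset V\subset W.$$
Since $W$ and $x$ are arbitrary, $X=\mathcal A$, and this set is cellular. ∎

**Remark 4.1.** The same argument gives connectedness of $X$ when $K$ is a compact convex subset of any Hausdorff topological vector space. If $X$ were disconnected, there would be a relatively open set $V\subset K$ whose relative boundary $\Sigma$ misses $X$, together with points $a\in X\cap V$ and $b\in X\setminus V$. With $E=\{a,b\}$, the set $L$ above is finite-dimensional, and $\operatorname{Max}(P,L)$ is disconnected. This contradicts Theorem 4.1.

### 4.3. Weak Pareto solution sets

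We can now describe the exact range of validity of the weak Pareto theorems of [18], [19] and [6].

**Theorem 4.3.** *Let $K\subset\mathbb R^n$ be nonempty, closed and convex, and let $F_1,\dots,F_m$ be continuous on $K$. The following are equivalent.*

(a) *$F$ is weakly pseudomonotone.*

(b) *$\operatorname{Sol}^w(F,I)$ is connected for every compact segment $I\subset K$.*

(c) *$\operatorname{Sol}^w(F,L)$ is connected for every compact convex set $L\subset K$.*

(d) *For every closed convex set $L\subset K$, either $\operatorname{Sol}^w(F,L)$ is connected or all its components are unbounded.*

(e) *For every closed convex set $L\subset K$, either $\operatorname{Sol}^w(F,L)$ is cellular or it has no bounded component.*

*If these conditions hold, $F$ and $K$ are semialgebraic, and $\operatorname{Sol}^w(F,K)$ is nonempty and bounded, then this set is contractible.*

*Proof.* Lemmas 2.1 and 2.2 give (a)⇔(b). Theorem 4.2, applied to the restriction of $P_F$ to $L$, gives (b)⇒(e). The implications (e)⇒(d)⇒(c)⇒(b) are immediate.

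In the last assertion, the solution set is compact, and it is semialgebraic by the Tarski–Seidenberg theorem. It is therefore homeomorphic to a finite polyhedron [12], and so it is a retract of a neighbourhood. Being cellular, it is contractible. ∎

**Remark 4.2.** The ordering cone may depend on the point. Let $C(x)\ne\mathbb R^m$ be convex cones such that $\{(x,q):q\in\operatorname{int}C(x)\}$ is open in $K\times\mathbb R^m$. Replace $C$ by $C(x)$ in every condition on $F(x)$. Then Lemma 2.2 and the equivalence of (a)–(e) hold with the same proofs.

The next result concerns Pareto optimality itself. For a complete relation $\succsim$, we write $y\succ x$ when $x\succsim y$ fails.

**Theorem 4.4.** *Let $\succsim_1,\dots,\succsim_m$ be complete, not necessarily transitive, relations with closed graphs on a nonempty closed convex set $K\subset\mathbb R^n$. Assume that all the sets $\{y:y\succsim_lx\}$ and $\{y:y\succ_lx\}$ are convex. Then the set of weak Pareto optima,*
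$$X=\{x\in K:\ \text{no }y\in K\text{ satisfies }y\succ_lx\text{ for all }l\},$$
*is cellular or has no bounded component. It is cellular if $K$ is compact. This applies, in particular, to the weak Pareto set of any finite family of continuous quasiconvex objectives on $K$.*

*Proof.* The multifunction $P(x)=\{y:y\succ_lx\text{ for all }l\}$ is a convex preference. Let $y\in P(x)$ and $x\in[y,z]$. If $z\succsim_ly$ for some $l$, then $y\succsim_ly$ and convexity give $x\succsim_ly$, a contradiction. So $y\in P(z)$, and (R) holds. Now apply Lemma 2.1 and Theorems 4.1 and 4.2. For objectives $f_l$, let $y\succsim_lx$ mean $f_l(y)\le f_l(x)$. ∎

## 5. Examples and open questions

### 5.1. Examples

The first example satisfies our hypothesis although its scalar problems have disconnected solution sets.

**Example 5.1.** Let $K=\mathbb R^2$, $e(s)=(\cos s,\sin s)$ and
$$F_l(x)=x-e(2\pi x_1+\pi l/10),\qquad l=1,\dots,20.$$
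For a unit vector $v$ we have
$$\min_l\langle F_l(x),v\rangle=\langle x,v\rangle-\sigma_v(2\pi x_1),\qquad\sigma_v(s)=\max_l\langle e(s+\pi l/10),v\rangle.$$
Here $\sigma_v(s)$ is the cosine of the angle between $v$ and the nearest vertex of a regular 20-gon rotated by $s$. This angle is at most $\pi/20$, so $\sigma_v$ is Lipschitz with constant $\sin(\pi/20)<1/(2\pi)$. Hence $t\mapsto\min_l\langle F_l(x+tv),v\rangle$ is increasing, and (2.2) holds. By (2.1), the set $\operatorname{Sol}^w(F,\mathbb R^2)$ contains $0$ and lies in $\mathbb B$. It is therefore cellular.

On the other hand, the zeros of $F_l$ correspond to the roots of $s=\cos(2\pi s+\pi l/10)$. There are finitely many. There are at least two, because the cosine takes the values $\pm1$ alternately at four points of $[-1,1]$. Thus $\operatorname{Sol}(F_l,\mathbb R^2)$ is bounded and disconnected for every $l$. No $F_l$ is pseudomonotone, even after multiplication by a positive function.

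The second example shows that "cellular" cannot in general be replaced by "contractible", or even by "path connected".

**Example 5.2.** Let $G$ be the closure of $\{(s,\sin(1/s)):0<s\le\pi/2\}$, and put
$$\widehat G=\{(\cos s,\sin s,t):(s,t)\in G\},\qquad K=\operatorname{conv}\widehat G.$$
Take the constant operators $F_1=(-1,0,0)$ and $F_2=(0,-1,0)$. Then $\operatorname{Sol}(F_\xi,K)$ is the convex hull of the fibre of $\widehat G$ over $\xi/|\xi|$. That fibre is already convex. By (2.1), $\operatorname{Sol}^w(F,K)=\widehat G$, which is a topologist's sine curve.

We turn to symmetric monotone VVIs, that is, to gradients $F_l=\nabla f_l$ of convex functions. In this case $\operatorname{Sol}^w(F,K)$ is the weak Pareto set of $f=(f_1,\dots,f_m)$. Part (a) below is a simple observation that could also be drawn from [17]. Part (b) is a partial converse.

**Proposition 5.1.** (a) *If the weak Pareto set $X$ of finitely many continuous convex functions on $K$ is disconnected, then $X+\mathbb R_+d\subset X$ for some $d\ne0$.*

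(b) *Let $n\ge2$, and let $\phi:\mathbb R^{n-1}\to(-\infty,+\infty]$ be lower semicontinuous with nonempty bounded domain. There are convex $C^\infty$ functions $f_1,\dots,f_n$ on $\mathbb R^n$ such that, for $F_l=\nabla f_l$ and $K=\mathbb R^n$, the weak Pareto, Pareto and proper Pareto solution sets all equal the epigraph of $\phi$.*

*Proof.* (a) Put $K_\gamma=\{x\in K:f_l(x)\le\gamma\text{ for all }l\}$. The weak Pareto set over $K_\gamma$ is $X\cap K_\gamma$. If every $K_\gamma$ were compact, Theorem 4.4 would make $X$ an increasing union of connected sets. So some $K_\gamma$ contains a ray, with direction $d\neq0$, say. A closed proper convex function that is bounded above on a ray is nonincreasing in that direction from every point [13, Theorem 8.6]. Apply this to each $f_l$, extended by $+\infty$ outside $K$. We obtain $x+td\in K$ and $f_l(x+td)\le f_l(x)$ for all $x\in K$ and $t\ge0$, and the assertion follows.

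(b) The function $\phi$ is bounded below, so after a translation we may assume $\phi\ge0$. By lower semicontinuity, $\phi=\sup_k\phi_k$ for a sequence of smooth, compactly supported functions $\phi_k\ge0$. Take a smooth convex function $\vartheta:\mathbb R\to\mathbb R$ that vanishes on $(-\infty,0]$ and satisfies $0<\vartheta'\le1$ on $(0,\infty)$. For $(y,t)\in\mathbb R^{n-1}\times\mathbb R$ set
$$g(y,t)=\sum_k\varepsilon_k\,\vartheta(\phi_k(y)-t).$$
Choose the numbers $\varepsilon_k>0$ so small that the series converges locally uniformly with all its derivatives, and that $\sum_k\varepsilon_k\sup\|\nabla^2\phi_k\|\le1$. Since $\vartheta''\ge0$ and $0\le\vartheta'\le1$, we have $\nabla^2g\succeq-\operatorname{diag}(I_{n-1},0)$.

Let $b_1,\dots,b_n$ be the vertices of a simplex in $\mathbb R^{n-1}$ whose interior contains $\operatorname{dom}\phi$. The functions
$$f_l(y,t)=\tfrac12|y-b_l|^2+g(y,t)$$
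are smooth and convex. With $b_\xi=\sum_l\xi_lb_l$, we get
$$F_\xi(y,t)=\big(y-b_\xi+\nabla_yg(y,t),\ \partial_tg(y,t)\big).$$
Now $\partial_tg(y,t)=0$ if and only if $t\ge\phi_k(y)$ for all $k$, that is, $t\ge\phi(y)$. In that case $\nabla_yg(y,t)=0$ as well. Hence
$$\operatorname{Sol}(F_\xi,\mathbb R^n)=\{(b_\xi,t):t\ge\phi(b_\xi)\}.$$
The unions of these sets over $\Delta$ and over $\operatorname{ri}\Delta$ both equal the epigraph of $\phi$. Formula (2.1) completes the proof. ∎

For instance, let $n=2$, and let $\phi$ equal $0$ on the Cantor set and $+\infty$ elsewhere. We obtain a smooth, unconstrained, symmetric monotone bicriteria problem whose three solution sets have uncountably many components. This answers [6, Question 5.2] and the question on general convex data in [7] in the negative.

### 5.2. Open questions

Theorem 4.1 suggests two further problems.

**Question 5.1.** Is every cellular set homeomorphic to the weak Pareto solution set of a weakly pseudomonotone VVI on a compact convex set, possibly in a higher dimension?

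**Question 5.2.** The motion in Theorem 4.1 depends on time and on $U$. Is there a single locally Lipschitz autonomous field of improving directions on $K\setminus X$ all of whose trajectories approach $X$?
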